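# TensorSketch for Proximal Tensor Train ALS: Removing the Order from the Quadratic Term of the Sketch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** TensorSketch is a fast way to compress the least squares subproblems of low-rank tensor train decomposition. For a subproblem with $s$ columns and $q$ sketched modes, the known sketch size for relative error $\epsilon$ and failure probability $\delta$ is of order $3^q(s^2+s/\epsilon)/\delta$. In this paper, the quadratic term is shown to need no dependence on $q$. With fully random hash maps, every prime sketch size $m\ge(4s^2+C\,9^qs/\epsilon)/\delta$ suffices, where $C$ is an absolute constant. The same argument gives a second bound in which both exponential factors are smaller than $3^q$. Lower bounds show that the quadratic term is optimal up to an absolute constant and that the linear term must be exponential in $q$.

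## 1. Introduction

The number of entries of a tensor grows exponentially with its order, so large tensors are usually handled in a compressed format. The tensor train (TT) format [18] represents a tensor by a chain of third-order cores. These cores can be fitted one at a time by alternating least squares (ALS) [12]. Each subproblem has few unknowns but exponentially many rows, which makes it a natural target for sketching.

TensorSketch was introduced by Pagh [19] and by Pham and Pagh [20]. It has one nonzero entry per column and can be applied to Kronecker products by the fast Fourier transform. Avron et al. [3] proved its approximate matrix product property, and Ma and Solomonik [15] used that property for the subproblems of Tucker decomposition. Chen et al. [8] applied TensorSketch to TT-ALS with a proximal term. Their main theorem gives relative error $\epsilon$ with probability $1-\delta$ when
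$$
m=\max\{8s^2(2+3^q)/\delta,\ 8s(2+3^q)/(\epsilon\delta)\}. \tag{1.1}
$$

Smaller bounds have been obtained by changing the sketch. Ahle et al. [1] showed that the variance of TensorSketch does grow exponentially in $q$, and designed recursive sketches with polynomial dependence on $q$. Cazeaux et al. [7] obtained polynomial dependence with TT-structured sketches. For Khatri–Rao sketches with independent rows, Camaño et al. [6] proved one-sided embedding bounds linear in $s$, and Beretta and Musco [5] proved two-sided bounds nearly linear in $s$ for fixed $q$. Closest to the present setting, Sharma et al. [22] used complex signs to lower the variance factor from $3^q$ to $2^q$ on tensor powers of vectors. A variance estimate of this kind, inserted in the proof of (1.1), still multiplies $s^2$ by an exponential.

This paper keeps the original real TensorSketch and the original sketched subproblem. We show that the cost $s^2$ of hash collisions and the exponential cost of the order are added rather than multiplied. To our knowledge, no previous bound for TensorSketch has this form.

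### 1.1. Our Contributions

- For fully random hash maps and prime $m$, the conclusion of [8] holds whenever $\delta m$ is at least one of
$$
4s^2+C\,\frac{9^qs}{\epsilon},\qquad C\Big((4/3)^qs^2+\frac{3^qs}{\epsilon}\Big),\qquad C\Big((8/5)^qs^2+\frac{2^qs}{\epsilon}\Big).
$$
The first bound is the main result. The third lowers the exponential rate of both terms of (1.1). In all three, $s$ can be replaced by the statistical dimension (Theorem 4.3).
- Terms of order $s^2/\delta$ and $(7/6)^qs$ are necessary (Theorems 5.1 and 5.2). For fixed $\epsilon\le1$ and $\delta\le1/2$, the smallest sufficient prime $m\ge s$ is therefore $\Theta(s^2)+2^{\Theta(q)}s$.
- At the new sketch size, TensorSketch need not be a subspace embedding with distortion below $1/2$ (Theorem 5.3). The event on which the proof of (1.1) rests can thus fail with high probability while its conclusion holds.

The assumptions on the hash maps and on $m$ are stronger than those of [8], where limited independence is enough. They are inexpensive for TT-ALS: the hash tables are no larger in order than the cores, and every interval $[x,2x]$ with $x\ge1$ contains a prime. The constant $C$ has not been optimized.

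### 1.2. Notations

We write $[n]=\{1,\dots,n\}$, $\mathbb Z_m$ for the integers modulo $m$, and $\mathbb T$ for the complex unit circle. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The conjugate transpose is $A^*$, and $\preceq$ is the semidefinite order. For a random matrix $W$, put $\|W\|_{L^2}=(\mathbb E\|W\|_F^2)^{1/2}$. Products of vectors in $\mathbb T^\nu$ are entrywise, and $z^\xi=\prod_a z_a^{\xi_a}$ for $\xi\in\mathbb Z^\nu$. The letter $C$ denotes an absolute constant whose value may change.

Section 2 collects the background. Section 3 bounds the smallest eigenvalue of the sketched Hessian, and Section 4 derives the sketch sizes. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Backgrounds

### 2.1. Proximal TT-ALS

Let $N=n_1\cdots n_q$, $P\in\mathbb R^{N\times s}$, $B\in\mathbb R^{N\times n}$, $X_0\in\mathbb R^{s\times n}$ and $\sigma\ge0$. Assume that $M=P^\top P+\sigma I$ is nonsingular, and consider
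$$
f(X)=\tfrac12\|PX-B\|_F^2+\tfrac\sigma2\|X-X_0\|_F^2. \tag{2.1}
$$
The proximal update of the $k$th core of a $d$th-order tensor train with ranks $r_0,\dots,r_d$ has this form, with $q=d-1$ and $s=r_{k-1}r_k$ [8]. In that case $P=G_{>k}^\top\otimes G_{<k}$ is formed from the cores to the right and left of core $k$, $B$ is an unfolding of the data, and $X_0$ is the current core.

Let $X_{opt}$ minimize $f$, and put $OPT=f(X_{opt})$. Let $\tilde X$ be a minimizer after $P,B$ are replaced by $SP,SB$. The desired guarantee, for $0<\epsilon\le1$, is
$$
f(\tilde X)\le(1+\epsilon)\,OPT. \tag{2.2}
$$
Define
$$
Q=PM^{-1/2},\qquad R=\sigma M^{-1},\qquad H=Q^\top S^\top SQ+R,\qquad \bar s=\max\{1,\|Q\|_F^2\}.
$$
Then $Q^\top Q+R=I$ and $\bar s\le s$. The matrix $H$ is the normalized sketched Hessian. The number $\|Q\|_F^2$ is the statistical dimension, whose use in sketched regularized regression follows Avron et al. [2].

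### 2.2. TensorSketch

For $k\in[q]$, take independent maps $h_k:[n_k]\to\mathbb Z_m$ and $v_k:[n_k]\to\{\pm1\}$ with uniformly distributed values. Column $(i_1,\dots,i_q)$ of the TensorSketch $S\in\mathbb R^{m\times N}$ has the single nonzero entry $\prod_kv_k(i_k)$, in row $\sum_kh_k(i_k)\bmod m$. **Unless stated otherwise, all values of these maps are mutually independent.**

Put $\nu=n_1+\dots+n_q$, and view $h$ and $v$ as vectors indexed by the $\nu$ pairs $a=(k,i)$. For $z\in\mathbb T^\nu$, let $z^\otimes\in\mathbb C^N$ have entries $\prod_kz_{(k,i_k)}$. If the coordinates of $z$ are independent with mean zero, then
$$
\mathbb E\,z^\otimes(z^\otimes)^*=I. \tag{2.3}
$$
Let $\omega=e^{2\pi\mathrm i/m}$ and $z_t=(v_a\omega^{th_a})_a$. Since $m^{-1}\sum_t\omega^{tx}$ is the indicator of $x\equiv0$, comparing entries gives the Fourier form of TensorSketch:
$$
S^\top S=\frac1m\sum_{t=0}^{m-1}z_t^\otimes(z_t^\otimes)^*. \tag{2.4}
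$$

### 2.3. Steinhaus Sums

We use the following sharp Khinchin inequalities. The first is Theorem 1 of Rapaport et al. [21]. For the other two, see König and Kwapień [13] and Baernstein and Culverhouse [4]; they are also recorded in [21, Eq. (3)].

**Lemma 2.1.** *Let $z$ be uniform on $\mathbb T^n$, let $c\in\mathbb C^n$ be a unit vector, and put $V=|c^\top z|^2$. Then*
$$
\begin{aligned}
\mathbb EV^{-\theta}&\le2^\theta\,\Gamma(1-2\theta)/\Gamma(1-\theta)^2 &&(0<\theta<1/2),\\
\mathbb EV^{\theta}&\ge\Gamma(1+\theta)&&(1/2\le\theta\le1),\\
\mathbb EV^{\theta}&\le\Gamma(1+\theta)&&(\theta\ge1).
\end{aligned}
$$

## 3. Smallest eigenvalue of the sketched Hessian

Every term of (2.4) is positive semidefinite. To bound $H$ from below, we may therefore shrink the large terms that cause the exponential variance. We first estimate how much mass survives the shrinking.

**Lemma 3.1.** *Let $z\in\mathbb T^\nu$ have independent blocks $z^{(k)}\in\mathbb T^{n_k}$. Let $\theta<0$ or $\theta\ge1$, and suppose $\mathbb E|c^\top z^{(k)}|^{2\theta}\le A$ for all $k$ and all complex unit vectors $c$. Then $\mathbb E|u^\top z^\otimes|^{2\theta}\le A^q$ for all unit $u\in\mathbb C^N$. For $0<\theta<1$, the statement holds with both inequalities reversed.*

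*Proof.* Write $u^\top z^\otimes=\sum_i\sqrt{p_i}\,z^{(1)}_iL_i$. Here $\sum_ip_i=1$, and each $L_i$ is a multilinear form in the other blocks with a unit coefficient vector. Conditional on those blocks, Jensen's inequality gives
$$
\mathbb E_{z^{(1)}}|u^\top z^\otimes|^{2\theta}\le A\Big(\sum_ip_i|L_i|^2\Big)^\theta\le A\sum_ip_i|L_i|^{2\theta}.
$$
Induction on $q$ finishes the proof. For $0<\theta<1$, both steps reverse. ∎

**Definition 3.2.** Let $z$ be uniform on $\mathbb T^\nu$. A pair $(K,\lambda)$ with $K>1$ and $0<\lambda\le1$ is *admissible* if
$$
\mathbb E\big[|u^\top z^\otimes|^2\,\mathbf 1_\Omega\big]\ge\lambda
$$
for every unit $u\in\mathbb C^N$ and every event $\Omega$ with $\Pr[\Omega^c]\le1/K$.

**Lemma 3.3.** *The following pairs are admissible:*
$$
\text{(a)}\ \big(4/3,\ 2^{-q}e^{-C\sqrt q}\big),\qquad
\text{(b)}\ \big(6(4/3)^q,\ 0.82^q/4\big),\qquad
\text{(c)}\ \big(2(8/5)^q,\ 1/20\big).
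$$

*Proof.* Let $V=|u^\top z^\otimes|^2$, so that $\mathbb EV=1$. Lemmas 2.1 and 3.1 bound the moments of $V$.

(a) The function $\log\Gamma(1-2\theta)-2\log\Gamma(1-\theta)$ and its derivative vanish at zero. Hence it is at most $C_1\theta^2$ on $[0,1/4]$ for an absolute $C_1$. With $\theta=1/(4\sqrt q)$, Markov's inequality gives
$$
\Pr[V<x]\le(2^qx)^\theta e^{C_1/16}.
$$
This is at most $1/8$ for $x=2^{-q}e^{-C_2\sqrt q}$ with a large absolute $C_2$. Since $\Pr[\Omega]\ge1/4$, we obtain $\mathbb E[V\mathbf 1_\Omega]\ge x/8$.

(b) By Hölder's inequality,
$$
\Gamma(8/5)^q\le\mathbb EV^{3/5}\le(\mathbb E[V\mathbf 1_\Omega])^{3/5}+K^{-2/5}.
$$
We have $\Gamma(8/5)>0.893>(3/4)^{2/5}$ and $6^{-2/5}<1/2$. Thus $\mathbb E[V\mathbf 1_\Omega]\ge(0.893^q/2)^{5/3}\ge0.82^q/4$.

(c) Since $\Gamma(17/8)^8<1.06^8<8/5$, Hölder's inequality gives
$$
\mathbb E[V\mathbf 1_{\Omega^c}]\le(\mathbb EV^{9/8})^{8/9}K^{-1/9}\le2^{-1/9}<19/20.\qquad∎
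$$

Next we choose the weights, measuring the size of each term against the covariance that remains after shrinking. The construction is a regularized scatter equation of Maronna's type [16]. It is also close to the leverage-reducing reweighting of Cohen et al. [9].

Put $y(z)=Q^\top z^\otimes$ and $\tau=K\bar s$. For a positive definite Hermitian matrix $\Sigma$, define
$$
w_\Sigma(z)=\min\Big\{1,\ \frac{\tau}{y(z)^*\Sigma^{-1}y(z)}\Big\},
$$
with $w_\Sigma=1$ where $y=0$.

**Lemma 3.4 (Reweighting).** *Let $(K,\lambda)$ be admissible and $z$ uniform on $\mathbb T^\nu$. There is a matrix $\Sigma$ with $\lambda I\preceq\Sigma\preceq I$ such that*
$$
\Sigma=R+\mathbb E[w_\Sigma\,yy^*],\qquad \mathbb E[w_\Sigma\,y^*\Sigma^{-1}y]\le\bar s.
$$

*Proof.* The map $\mathcal T(\Sigma)=R+\mathbb E[w_\Sigma yy^*]$ preserves the semidefinite order, and $\mathcal T(\Sigma)\preceq I$ by (2.3). Suppose $0\prec\Sigma\preceq I$ and $\mathcal T(\Sigma)\preceq\Sigma$. Then
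$$
\mathbb E\min\{y^*\Sigma^{-1}y,\tau\}=\operatorname{tr}\big(\Sigma^{-1}(\mathcal T(\Sigma)-R)\big)\le s-\operatorname{tr}(\Sigma^{-1}R)\le s-\operatorname{tr}R\le\bar s. \tag{3.1}
$$
Consequently $w_\Sigma=1$ outside an event of probability at most $\bar s/\tau=1/K$. For $x\in\mathbb C^s$ we have $x^*y=(Q\bar x)^\top z^\otimes$, so admissibility gives
$$
x^*\mathcal T(\Sigma)x\ge x^*Rx+\lambda\|Qx\|_2^2\ge\lambda\|x\|_2^2.
$$
By induction, the sequence $\Sigma_0=I$, $\Sigma_{j+1}=\mathcal T(\Sigma_j)$ decreases and stays above $\lambda I$. Its limit is a fixed point by dominated convergence, and (3.1) applies to that limit. ∎

The points $z_t$ are dependent. Up to signs, they form a rank-1 lattice with a random generating vector. We analyze them through Fourier series, as is standard for lattice rules [14], after adding a small jitter (compare [11]). The important feature of the next estimate is the absolute constant in its first term.

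Let $m$ be an odd prime. Let $\zeta_a=e^{\mathrm i\varphi_a}$, where the $\varphi_a$ are uniform on $[-\pi/(2m),\pi/(2m)]$ and independent of each other and of $S$. For $t\ne0$, the coordinates of $z_t$ are independent uniform $2m$th roots of unity. Hence $z_t\zeta$ is uniform on $\mathbb T^\nu$. For a matrix-valued function $\Phi(z)=\sum_\xi\hat\Phi(\xi)z^\xi$ in $L^2(\mathbb T^\nu)$, put
$$
\mathcal L\Phi=\frac1{m-1}\sum_{t=1}^{m-1}\Phi(z_t\zeta).
$$
The jitter is used only in the analysis.

**Lemma 3.5 (Lattice average).** *Let $D$ be a positive integer with $2D^2<m$, and define*
$$
\beta=\sup_{j\ge2}\sum_{\xi\in j\mathbb Z^\nu}\|\hat\Phi(\xi)\|_F^2,\qquad
\mathcal E=\sum_\xi\|\xi\|_2^2\,\|\hat\Phi(\xi)\|_F^2.
$$
*Then*
$$
\sqrt{m-1}\,\|\mathcal L\Phi-\mathbb E\Phi\|_{L^2}\le\sqrt2\,\|\Phi\|_{L^2}+D\sqrt{2\beta}+2\sqrt{\mathcal E/D}.
$$

*Proof.* The operator $\mathcal L$ is an $L^2$ contraction, and truncating the Fourier series does not increase the right side. So we may assume that $\Phi$ is a trigonometric polynomial.

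*A variance formula.* For a trigonometric polynomial $\Psi$ and a residue vector $\gamma\in\mathbb Z_m^\nu$, put
$$
U_\gamma=\sum_{\xi\equiv\gamma}\hat\Psi(\xi)(v\zeta)^\xi.
$$
For each nonzero integer $j$ we have $\mathbb E(v_a\zeta_a)^{jm}=0$. This follows by averaging over $v_a$ when $j$ is odd and over $\zeta_a$ when $j$ is even. Therefore
$$
\|U_\gamma\|_{L^2}^2=\sum_{\xi\equiv\gamma}\|\hat\Psi(\xi)\|_F^2. \tag{3.2}
$$
Partition the nonzero residues into lines $\ell=\{t\gamma:t\ne0\}$. Let $\chi_\ell$ equal $1$ if $\gamma^\top h\equiv0$ on $\ell$, and $-1/(m-1)$ otherwise. Summing over $t$ gives
$$
\mathcal L\Psi=U_0+\sum_\ell\chi_\ell\sum_{\gamma\in\ell}U_\gamma.
$$
Since $m$ is prime, the $\chi_\ell$ are pairwise independent, with mean zero and variance $1/(m-1)$. They are also independent of $(v,\zeta)$. Hence
$$
(m-1)\|\mathcal L\Psi\|_{L^2}^2=(m-1)\|U_0\|_{L^2}^2+\sum_\ell\Big\|\sum_{\gamma\in\ell}U_\gamma\Big\|_{L^2}^2. \tag{3.3}
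$$

Now write $\Phi-\mathbb E\Phi=\Phi_1+\dots+\Phi_D+\Phi_\infty$. The part $\Phi_j$ contains the frequencies with $0<\|\xi\|_\infty\le D$ whose entries have greatest common divisor $j$. The part $\Phi_\infty$ contains those with $\|\xi\|_\infty>D$.

*Low frequencies.* No frequency of $\Phi_j$ is zero modulo $m$. Suppose two of them, $\xi$ and $\xi'$, have residues on the same line. Every minor $\xi_a\xi'_b-\xi_b\xi'_a$ is then divisible by $m$ and has absolute value at most $2D^2<m$, so it vanishes. The two vectors are thus parallel over $\mathbb Q$. Their greatest common divisors agree, so $\xi'=\pm\xi$.

Each line therefore carries at most two frequencies of $\Phi_j$, and (3.3) gives
$$
(m-1)\|\mathcal L\Phi_j\|_{L^2}^2\le2\|\Phi_j\|_{L^2}^2.
$$
The right side is at most $2\|\Phi\|_{L^2}^2$ for $j=1$, and at most $2\beta$ for $j\ge2$.

*High frequencies.* Take $\Psi=\Phi_\infty$. On each line $\ell$, choose a coordinate $a$ that does not vanish. Represent $\gamma_a$ in $(-m/2,m/2)$ and put $\mu_\gamma=\max\{D,|\gamma_a|\}$. The values $\gamma_a$ are nonzero and distinct along $\ell$, so
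$$
\sum_{\gamma\in\ell}\mu_\gamma^{-2}\le2\Big(\frac1D+\sum_{j>D}\frac1{j^2}\Big)\le\frac4D.
$$
Every frequency $\xi\equiv\gamma$ of $\Phi_\infty$ has $\|\xi\|_2\ge\mu_\gamma$. By Cauchy–Schwarz and (3.2),
$$
\Big\|\sum_{\gamma\in\ell}U_\gamma\Big\|_{L^2}^2\le\frac4D\sum_{\gamma\in\ell}\sum_{\xi\equiv\gamma}\|\xi\|_2^2\,\|\hat\Phi(\xi)\|_F^2.
$$
The frequencies in $U_0$ have $\|\xi\|_2\ge m$, and $(m-1)/m^2\le4/D$. Thus (3.3) gives $(m-1)\|\mathcal L\Phi_\infty\|_{L^2}^2\le4\mathcal E/D$. The triangle inequality completes the proof. ∎

**Theorem 3.6.** *If $m$ is prime and $(K,\lambda)$ is admissible, then*
$$
\Pr\Big[H\not\succeq\frac{\lambda}{80}I\Big]\le\frac{3K\bar s^2+Cq^2\lambda^{-3}\bar s}{m}.
$$

*Proof.* Put $D=\lceil3200q/\lambda\rceil$. For a large enough $C$, the claim is trivial unless $m>2D^2$, which we now assume.

Take $\Sigma$ from Lemma 3.4 and put $g=\Sigma^{-1/2}y$. Let $\Pi$ be the projection of $\mathbb C^s$ onto the ball of radius $\sqrt\tau$, and define
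$$
\Phi=w_\Sigma\,gg^*=\Pi(g)\Pi(g)^*.
$$
We estimate the three quantities in Lemma 3.5.

First, $\|\Phi\|_F=\operatorname{tr}\Phi\le\tau$ and $\mathbb E\operatorname{tr}\Phi\le\bar s$. Hence $\|\Phi\|_{L^2}^2\le K\bar s^2$.

Second, fix $j\ge2$, and let the coordinates of $\rho$ be independent uniform $j$th roots of unity. The function $\Phi^{(j)}(z)=\mathbb E_\rho\Phi(z\rho)$ retains exactly the frequencies of $\Phi$ in $j\mathbb Z^\nu$. Since $w_\Sigma\le1$, applying (2.3) to $z\rho$ for fixed $z$ gives
$$
0\preceq\Phi^{(j)}(z)\preceq\Sigma^{-1/2}Q^\top Q\,\Sigma^{-1/2}\preceq\lambda^{-1}I.
$$
Thus $\|\Phi^{(j)}\|_F^2\le\lambda^{-1}\operatorname{tr}\Phi^{(j)}$, and taking expectations yields $\beta\le\bar s/\lambda$.

Third, the map $x\mapsto\Pi(x)\Pi(x)^*$ is $2\sqrt\tau$-Lipschitz into the Frobenius norm. Every frequency of $g$ has $\|\xi\|_2^2=q$. Writing $\partial_a$ for the angular derivatives, Parseval's identity gives
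$$
\mathcal E=\sum_a\mathbb E\|\partial_a\Phi\|_F^2\le4\tau\sum_a\mathbb E\|\partial_ag\|_2^2=4\tau q\,\mathbb E\|g\|_2^2\le4Kq\bar s^2/\lambda.
$$

By the choice of $D$, we have $2\sqrt{\mathcal E/D}\le\sqrt{2K}\,\bar s/20$. Lemma 3.5 and the inequality $(a+b)^2\le1.05a^2+21b^2$ now give
$$
(m-1)\|\mathcal L\Phi-\mathbb E\Phi\|_{L^2}^2\le2.32K\bar s^2+42D^2\bar s/\lambda.
$$
Since $m/(m-1)\le1.01$, Markov's inequality yields
$$
\Pr\big[\|\mathcal L\Phi-\mathbb E\Phi\|_F>0.9\big]\le(3K\bar s^2+Cq^2\lambda^{-3}\bar s)/m. \tag{3.4}
$$

Let $Y$ and $Y'$ have columns $y(z_t)/\sqrt{m-1}$ and $y(z_t\zeta)/\sqrt{m-1}$ respectively, for $1\le t<m$. By Lemma 3.4, $\Sigma^{-1/2}R\Sigma^{-1/2}+\mathbb E\Phi=I$. Outside the event in (3.4), we therefore have
$$
\Sigma^{-1/2}(R+Y'Y'^*)\Sigma^{-1/2}\succeq I+\mathcal L\Phi-\mathbb E\Phi\succeq I/10,
$$
and so $R+Y'Y'^*\succeq\lambda I/10$.

It remains to remove the jitter. By (2.3) and $\mathbb E\varphi_a^2=\pi^2/(12m^2)$,
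$$
\mathbb E\|Y-Y'\|_F^2=\sum_{i=1}^N\|Q(i,:)\|_2^2\,\mathbb E|1-\zeta^\otimes_i|^2\le q\bar s/m^2.
$$
Hence $\|Y-Y'\|_F^2\le\lambda/40$ except with probability $40q\bar s/(\lambda m^2)$, which can be absorbed into (3.4). When both estimates hold, every unit vector $x$ satisfies
$$
\big\|(R^{1/2}x,\,Y^*x)\big\|_2\ge\sqrt{\lambda/10}-\sqrt{\lambda/40}=\sqrt{\lambda/40}.
$$
Finally, dropping the term $t=0$ in (2.4) gives $H\succeq\frac12(R+YY^*)\succeq\lambda I/80$. ∎

## 4. Sketch size for proximal TT-ALS

We combine the eigenvalue bound with a matrix product estimate, following the usual scheme for sketched least squares [10]. The next lemma is a counterpart, for real signs and general inputs, of the variance bound in [22].

**Lemma 4.1 (Approximate matrix product).** *Let $m\ge(3/2)^q$ be any integer. Assume only that each $h_k$ is pairwise independent and each $v_k$ is 4-wise independent. For real matrices $A,B$ with $N$ rows,*
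$$
\mathbb E\|A^\top(S^\top S-I)B\|_F^2\le\frac{2^{q+2}}m\|A\|_F^2\|B\|_F^2.
$$

*Proof.* Summing over pairs of columns reduces the claim to unit vectors $a,b$. Put $W_t=(a^\top z_t^\otimes)\overline{(b^\top z_t^\otimes)}$. Then $\mathbb EW_t=a^\top b$ and $a^\top S^\top Sb=m^{-1}\sum_tW_t$.

Within one mode, the signs force the four indices below to be paired. With Kronecker deltas, this gives
$$
\mathbb E\big[z_{t,i}\bar z_{t,j}\bar z_{t',i'}z_{t',j'}\big]=\delta_{ij}\delta_{i'j'}+\mathbf 1_{i\ne j}\big(\delta_{ii'}\delta_{jj'}\mathbf 1_{t\equiv t'}+\delta_{ij'}\delta_{ji'}\mathbf 1_{t\equiv-t'}\big).
$$
Multiplying over the modes shows that $W_t$ and $W_{t'}$ are uncorrelated unless $t'\equiv\pm t$.

For $t'=t$, the same formula bounds the fourth absolute moment of a unit linear form in one block by $2$, or by $3$ if $2t\equiv0$. Lemma 3.1 and Cauchy–Schwarz then give $\mathbb E|W_t|^2\le2^q$, apart from at most two values of $t$ for which the bound is $3^q$. The variance of $\sum_tW_t$ is therefore at most $2m\,2^q+2\cdot3^q\le2^{q+2}m$. ∎

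**Lemma 4.2.** *Under the assumptions of Lemma 4.1, for every $\alpha>0$,*
$$
\Pr[(2.2)\text{ fails}]\le\Pr[H\not\succeq\alpha I]+\frac{2^{q+2}\bar s}{\alpha^2\epsilon m}.
$$

*Proof.* Put $E=PX_{opt}-B$. Optimality gives $P^\top E+\sigma(X_{opt}-X_0)=0$. So the sketched objective has gradient $P^\top(S^\top S-I)E$ at $X_{opt}$, and its Hessian is $M^{1/2}HM^{1/2}$. When $H\succeq\alpha I$, it follows that
$$
M^{1/2}(\tilde X-X_{opt})=-H^{-1}Q^\top(S^\top S-I)E.
$$
Consequently,
$$
f(\tilde X)-OPT=\tfrac12\|M^{1/2}(\tilde X-X_{opt})\|_F^2\le\frac1{2\alpha^2}\|Q^\top(S^\top S-I)E\|_F^2.
$$
If $E=0$, the error is zero. Otherwise, apply Markov's inequality, using Lemma 4.1 and $\frac12\|E\|_F^2\le OPT$. ∎

**Theorem 4.3 (Main theorem).** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1$ and $0<\delta<1$. Let $S$ be a TensorSketch with fully random maps and a prime number $m$ of rows. For every instance of (2.1), the inequality $f(\tilde X)\le(1+\epsilon)\,OPT$ holds with probability at least $1-\delta$ under any one of the conditions*
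$$
\begin{aligned}
\text{(a)}\quad m&\ge\frac{4\bar s^2}{\delta}+\frac{C\,9^q\,\bar s}{\epsilon\delta},\\
\text{(b)}\quad m&\ge\frac{C\,(4/3)^q\,\bar s^2}{\delta}+\frac{C\,3^q\,\bar s}{\epsilon\delta},\\
\text{(c)}\quad m&\ge\frac{C\,(8/5)^q\,\bar s^2}{\delta}+\frac{C\,2^q\,\bar s}{\epsilon\delta}.
\end{aligned}
$$

*Proof.* Each condition implies $m\ge(3/2)^q$. For an admissible pair $(K,\lambda)$, Theorem 3.6 and Lemma 4.2 with $\alpha=\lambda/80$ give
$$
\Pr[(2.2)\text{ fails}]\le\frac{3K\bar s^2}{m}+C\big(q^2\lambda^{-3}+2^q\lambda^{-2}\big)\frac{\bar s}{\epsilon m}.
$$
We insert the three pairs of Lemma 3.3.

For (a), we have $3K=4$. The bracket is at most $2q^2\,8^qe^{C\sqrt q}=O(9^q)$.

For (b), the bracket is $O(3^q)$, because $0.82^{-3}<2$ and $2\cdot0.82^{-2}<3$.

For (c), the bracket is $O(q^2+2^q)=O(2^q)$. ∎

When the proximal parameter is not small, there is also an elementary bound with no quadratic term. It holds under the original hash assumptions of [8].

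**Theorem 4.4.** *Let $\sigma>0$ and $\kappa=1+\|P\|_2^2/\sigma$. With pairwise independent $h_k$ and 4-wise independent $v_k$, (2.2) holds with probability at least $1-\delta$ for every integer $m\ge2^{q+2}\kappa^2\bar s/(\epsilon\delta)$.*

*Proof.* We always have $H\succeq R\succeq I/\kappa$. Apply Lemma 4.2 with $\alpha=1/\kappa$. ∎

**Corollary 4.5.** *Consider a proximal TT-ALS update for a $d$th-order tensor, with TT-ranks at most $r$ and $\sigma>0$. Let the sketch be drawn independently of the current cores. The sketched update satisfies (2.2) with probability at least $1-\delta$ for every prime*
$$
m\ge\big(4r^4+C\,9^{d-1}r^2/\epsilon\big)/\delta.
$$
*If the other cores are orthogonalized so that $P^\top P=I$, any integer $m\ge2^{d+1}(1+1/\sigma)^2r^2/(\epsilon\delta)$ also suffices.*

*Proof.* Take $q=d-1$ and $\bar s\le r^2$ in Theorems 4.3 and 4.4. ∎

## 5. Lower bounds

We first show that the quadratic term in Theorem 4.3(a) is necessary. The proof adapts to regression the birthday obstruction for embeddings with one nonzero entry per column [17].

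**Theorem 5.1.** *Let $q\ge1$ and $m\ge s\ge2$. There is an instance with $s$ columns and $\sigma>0$ for which (2.2) fails with probability at least $1-e^{-s(s-1)/(2m)}$. In particular, failure probability at most $\delta\le1/2$ requires $m\ge s(s-1)/(3\delta)$.*

*Proof.* Take $n_1=s+L$, and $n_k=1$ for $k\ge2$. Put $a=(1,\dots,s)^\top$, $b=(2^{-1},\dots,2^{-L})^\top$ and $\eta=1/(2\|a\|_2)$. Let
$$
P=\begin{bmatrix}I_s\\ \eta\,ba^\top\end{bmatrix},\qquad B=\begin{bmatrix}0\\ b\end{bmatrix},\qquad X_0=0.
$$
Then $OPT\le f(0)<1/2$.

Consider the event that two of the first $s$ coordinates collide and that the last $L$ coordinates hit all $m$ rows. The collision probability is $1-\prod_{j<s}(1-j/m)$, which strictly exceeds the stated bound. So the event has the required probability for large $L$.

On this event, some row contains none of the first $s$ coordinates. The entry of $SB$ in that row is a nonempty signed sum of distinct powers of two, and is nonzero. If $S_0$ denotes the first $s$ columns of $S$, then
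$$
SPx-SB=S_0x+(\eta a^\top x-1)SB.
$$
This vanishes exactly when $\eta a^\top x=1$ and $S_0x=0$. Such an $x$ exists, since $\ker S_0$ contains some $e_i\pm e_j$ with $i\ne j$. Every such $x$ has $\|x\|_2\ge2$.

As $\sigma\downarrow0$, the sketched solution tends to the solution of least norm. There are finitely many possible sketches, so one small $\sigma>0$ gives $\|\tilde X\|_2\ge3/2$ throughout the event. Then $f(\tilde X)\ge9/8>2\,OPT$. The last assertion follows from $-\log(1-\delta)\le3\delta/2$ for $\delta\le1/2$. ∎

For the remaining results, take $n_1=s$ and $n_2=\dots=n_q=2$. Let $P_0$ be the matrix whose $i$th column is the tensor with factor $e_i$ in the first mode and $(1,1)^\top/\sqrt2$ in every other mode. Its columns are orthonormal.

**Theorem 5.2.** *Let $P=B=P_0$, $X_0=0$ and $\sigma=1/4$. If (2.2) holds with probability at least $1/2$, then $m\ge(7/6)^{q-1}s/64$.*

*Proof.* Here $X_{opt}=\frac45I$ and $OPT=s/10$. If $x_i$ are the singular values of $SP_0$, then
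$$
\operatorname{tr}\tilde X=\sum_i\frac{x_i^2}{x_i^2+1/4}\le\|SP_0\|_*.
$$
If $\|SP_0\|_*\le s/4$, it follows that
$$
f(\tilde X)\ge\tfrac12\|\tilde X-I\|_F^2\ge\frac{(s-\operatorname{tr}\tilde X)^2}{2s}\ge\frac{9s}{32}>2\,OPT.
$$
So the success probability is at most $4\,\mathbb E\|SP_0\|_*/s$.

By (2.4), $SP_0$ has the same singular values as the matrix with columns $P_0^\top z_t^\otimes/\sqrt m$. Therefore
$$
\|SP_0\|_*\le\sqrt{s/m}\sum_t\prod_{k=2}^q\sqrt{1+v_k(1)v_k(2)\cos\psi_{t,k}},
$$
where $\psi_{t,k}=2\pi t(h_k(2)-h_k(1))/m$. Since $\mathbb E\cos2\psi_{t,k}=|\mathbb E\omega^{2th_k(1)}|^2\ge0$, we have $\mathbb E\sin^2\psi_{t,k}\le1/2$. Averaging first over the signs, each factor has expectation
$$
\mathbb E\sqrt{(1+|\sin\psi_{t,k}|)/2}\le\sqrt{(1+2^{-1/2})/2}<\sqrt{6/7}.
$$
The modes are independent, so $1/2\le4\sqrt{m/s}\,(6/7)^{(q-1)/2}$. This is the claim. ∎

The last result shows that for subspace embeddings, in contrast to regression, the quadratic term must depend on $q$.

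**Theorem 5.3.** *Let $m$ be an odd prime, $s\ge2$ and $1\le j\le q-1$. Put $L_j=2^j\binom{q-1}{j}$. Then*
$$
\Pr\big[\|P_0^\top S^\top SP_0-I\|_2<2^{-j}\big]\le\frac{5^q}{m}+\frac{m}{\binom s2L_j}.
$$

*Proof.* Put $\Delta_k=h_k(2)-h_k(1)$ for $k\ge2$. By a union bound, except with probability $5^q/m$, these residues satisfy no nontrivial linear relation with coefficients in $\{0,\pm1,\pm2\}$. Condition on such a choice. The sums $\sum_kc_k\Delta_k$ with $c\in\{0,\pm1\}^{q-1}$ are then distinct.

A vector $c$ with $j$ nonzero entries is the difference of $2^{q-1-j}$ ordered pairs in $\{1,2\}^{q-1}$. All these pairs have the same product of signs. Hence entry $(a,b)$ of $P_0^\top S^\top SP_0$ equals $\pm2^{-j}$ whenever $h_1(a)-h_1(b)$ is one of the corresponding $L_j$ residues.

The differences $h_1(a)-h_1(b)$, $a<b$, are uniform and pairwise independent. By Chebyshev's inequality, they all avoid these residues with probability at most $m/\big(\binom s2L_j\big)$. ∎

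Fix $q,\epsilon,\delta$, take $j=1$, and let $s\to\infty$ with $m$ the least prime allowed by Theorem 4.3(a) for $\bar s=s$. The bound in Theorem 5.3 tends to $4/(\delta(q-1))$. For $q$ much larger than $1/\delta$, the sketched Gram matrix therefore typically has a symmetric pair of off-diagonal entries $\pm1/2$. This violates the condition $\|P_0^\top S^\top SP_0-I\|_F^2\le1/4$ used in [8], although the regression guarantee holds.

## 6. Conclusion

For proximal least squares, TensorSketch with fully random maps and prime size needs only $4s^2/\delta$ rows plus a term linear in $s$. Once $s\ge9^q/\epsilon$, this sketch size is optimal up to an absolute constant and has the same order as for an ordinary CountSketch. Two questions remain open. The best base in the linear term of Theorem 4.3(a) is only shown here to lie between $7/6$ and $9$. It is also not known whether that theorem holds with hash maps of bounded independence.
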